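# Learning in Markov Decision Processes under Hard Constraints: How Many Violations Are Needed?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider reinforcement learning in an unknown Markov Decision Process (MDP) with $S$ states and $A$ actions, under a hard constraint that is checked by a known automaton with $Q$ states. The automaton restarts after each violation. An example is a set of $M$ resource buffers of capacity $B$ with integer costs, for which $Q=(B+1)^M$. We assume only that an agent who knew the MDP could, from every state, avoid a violation for $\tau\le\infty$ steps with probability $1/2$.

We give a learning rule, not computationally efficient, that is told $\tau$ and commits $O(S^3A^2)+\tilde O(S^2A\log Q)$ violations in expectation over $\tau$ steps. The bound does not depend on the horizon, the diameter, or the smallest transition probability. Both terms are necessary when $\tau=\infty$, $S$ and $A$ exceed a constant, and $Q$ exceeds a fixed power of $SA$. The first is tight up to a constant, and the second up to powers of $\log(SA\log Q)$. The lower bound already holds for a constant number of buffers with suitable initial levels. For unrestricted automata and finite $\tau$, under the analogous size conditions, the optimal number of violations is $\tilde\Theta(S^2A\log\tau)$.

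## 1. Introduction

A reinforcement learning (RL) agent under a hard constraint faces a circular problem. It needs a model to tell which behaviour is safe, and it must act to obtain the model. Singh, Gupta and Shroff (2020) study this problem for resource constraints. Their agent stores resources in a finite buffer and learns on a "lifted" process whose state includes the buffer level. They break the circle by assuming that every state has a known action that consumes less than is supplied. Their regret bound grows with the horizon and with the diameter of the lifted process.

As a motivating example, consider a sensor with a battery and a packet queue. Transmitting may empty the battery and idling may overflow the queue, so no action is always safe. A sensor that knows the channel may nevertheless run without failure for a time exponential in the buffer size. A sensor that has to learn the channel will fail some number of times. We ask how large this number must be, and whether it must grow with the lifetime we are trying to match.

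We consider two kinds of constraints.

a) **Finite memory, arbitrary horizon.** The constraint is checked by an automaton with $Q$ states, and the horizon may be infinite.

b) **Arbitrary memory, finite horizon.** The constraint is any condition on the history, and the horizon $\tau$ is finite.

### 1.1 Previous Works

**Average Constraints.** Singh et al. (2020) give $\sqrt T$ bounds on reward and cost regrets for unichain MDPs. Chen et al. (2022) obtain bounded cost regret for ergodic, strictly feasible MDPs. Yu et al. (2026) obtain $\sqrt T$ bounds efficiently for weakly communicating MDPs with one constraint and a known feasibility margin. These results control cumulative cost, rather than the number of times a given buffer runs out.

**Hard Constraints.** Kumar and Kleinberg (2022) treat replenished resources in bandits, with a known safe arm. Riou et al. (2022) study the probability of ruin without such an arm, for bandits with one resource. Castellano et al. (2022) learn almost-sure budgets from a generative model, given a lower bound on the nonzero transition probabilities. McMahan and Zhu (2024) treat finite-horizon constraints by adding the cumulative cost to the state. In general, a policy for an infinite-horizon safety objective cannot be learned from a number of *samples* that is independent of the transition probabilities (Yang et al., 2022). We show that, for finite automata, the number of *violations* can be bounded independently of them.

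**Horizon-Free Learning.** Li et al. (2021) and Zhang et al. (2022) remove the horizon from bounds for episodic tabular RL. On a lifted process their bounds are at least polynomial in $Q$, and hence exponential in $M$. Results for linear mixture MDPs (Zhou and Gu, 2022) avoid the size of the state space but keep logarithms of the horizon. Our bound is free of the horizon and logarithmic in $Q$.

**Techniques.** Comparing stationary policies under multiplicative perturbations goes back to Freidlin and Wentzell (2012), and multiplicative accuracy is central in Li et al. (2021). Choosing a policy by a max-min problem and bounding its value through posterior sampling follows Russo and Van Roy (2016) and Foster et al. (2021). Simulating a bounded register by two complementary counters is classical (Lipton, 1976).

### 1.2 Contributions

The upper bounds assume that an informed agent could last $\tau$ steps with probability $1/2$ from every state. The lower bounds assume that $S,A$ exceed a constant and that $Q$, $\tau$ or $B$ exceeds a fixed power of $SA$.

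1. For finite memory we bound the expected number of violations by $O(S^3A^2)+\tilde O(S^2A\log Q)$, uniformly in $\tau\le\infty$. For arbitrary memory we obtain $\tilde O(S^2A\log\tau)$ (Theorem 3).

2. We prove matching lower bounds (Theorem 4). Over a wide range of $Q$ the horizon-free answer is exactly $\Theta(S^3A^2)$, which is *quadratic* in the number of actions. There are $S^2A$ transitions to discover, and each discovery can cost $SA$ violations.

3. For any fixed, sufficiently large number of buffers with integer costs, the horizon-free answer is $\tilde\Theta(S^3A^2+S^2A\log B)$ (Theorem 5).

4. We transfer an informed agent's pathwise guarantees on rewards and costs to a learner. If those guarantees include a positive margin, the learner satisfies the cost constraints forever, with high probability, from a finite reserve (Theorem 6).

Here $\tilde O$ and $\tilde\Theta$ hide powers of $\log(SAL)$, where $L$ is the displayed logarithm. Our results concern information only. We make no claim about running time.

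## 2. Preliminaries

The MDP has $S\ge2$ states and $A\ge2$ actions. A *pair* is $v=(s,a)$ and a *transition* is $j=(s,a,s')$. There are $N:=SA$ pairs and $K:=S^2A$ transitions. The probabilities $p_j=p(s,a,s')$ are unknown. Policies may be randomized and may depend on the history. The letters $C,c$ denote positive absolute constants, and $1/\infty=0$.

**Definition 1 (Monitor)** A monitor consists of a set $\mathcal Q$ of size $Q\le\infty$, an initial element $x_0$, and a map that sends the current element and the observed transition to an element of $\mathcal Q\cup\{\bot\}$. The value $\bot$ is a *violation*. After a violation the monitor returns to $x_0$, and the MDP continues from its current state.

A *life* consists of the steps from a start of the monitor up to and including the next violation, if there is one. We let $V_T$ be the number of violations in the first $T$ steps.

**Definition 2 (Viability)** An MDP is *$\tau$-viable* if, from every initial state and with the monitor at $x_0$, some policy has no violation in its first $\tau$ steps with probability at least $1/2$.

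## 3. Problems Studied

### 3.1 Counting Violations

The learner knows $S$, $A$, the monitor and $\tau$. It seeks to minimize the largest value of $\mathbb E V_\tau$ over all $\tau$-viable MDPs. We refer to $Q<\infty$, $\tau\le\infty$ as *Case I*, and to $Q\le\infty$, $\tau<\infty$ as *Case II*.

### 3.2 Assumption Made

**Assumption 1** The true MDP $p$ is $\tau$-viable.

The MDP need not be communicating, and no safe action need exist. Some condition on every initial state is necessary, since otherwise an untried action could lead to a trap in which every step is a violation.

## 4. MAXMIN-HARD: A Learning Algorithm for Hard Constraints

Let $H=Q$ in Case I and $H=\tau$ in Case II, and put $L:=\log(SAH)$. Set

$$k_0:=100w^3,\qquad \kappa:=32k_0,\qquad n_0:=\kappa S^2H^2,$$

where $w\ge2$ is the least integer with $e^w\ge150K\log_2(n_0)/\eta$. We take $\eta=1/4$, except in Theorem 6. Thus $w=O(\log(SAL/\eta))$. Let

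$$J:=\left\lceil NK\cdot 1\{\text{Case I}\}+20\kappa K(w+\log n_0)\right\rceil. \tag{1}$$

**Plausible MDPs.** Let $n_v$ and $k_j$ count the occurrences of $v$ and $j$ before the current life, and let $\bar k_j:=\min(k_j,n_0)$. An MDP $q$ is *plausible* if every $j=(v,s')$ satisfies

$$n_vq_j\le2(k_j+w), \tag{2}$$

$$\left|\log\frac{n_vq_j}{k_j}\right|\le\frac{2w}{\bar k_j}+3\sqrt{\frac{w}{\bar k_j}}\qquad\text{whenever }k_j\ge1. \tag{3}$$

Let $\mathcal M$ be the set of MDPs that are both plausible and $\tau$-viable.

**Score of a Life.** In Case I, let $m_v$ be the number of transitions from $v$ with $1\le k_j<n_0$, and call a transition *new* if $k_j=0$. In Case II, let $m_v=S$, and call no transition new. Put

$$\kappa_v:=\min\left\{1,\ \frac1\tau+\frac{\kappa m_v}{n_v}\right\},$$

with $\kappa_v=1$ if $n_v=0$. These quantities stay fixed during a life. A life that visits the pairs $v_1,v_2,\dots$ has *score*

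$$\xi:=\min\Big\{1,\sum_t\kappa_{v_t}\Big\}+N\cdot1\{\text{the life contains a new transition}\}. \tag{4}$$

The first term is taken to be $1$ if the life never ends.

**Policies.** In Case I, let $\Pi$ be the set of deterministic policies that depend only on the current MDP state and monitor state. In Case II, let $\Pi$ be the set of deterministic history-dependent policies that play one fixed action after step $\tau$. In both cases $\Pi$ is finite.

> **Algorithm 1** MAXMIN-HARD
>
> **for** each life **do**
> 1. Compute $\mathcal M$ and the numbers $\kappa_v$.
> 2. Choose a distribution $\nu$ on $\Pi$ that maximizes $\inf_{q\in\mathcal M}\mathbb E_{\nu,q}\,\xi$ from the current state. If $\mathcal M$ is empty, choose any $\nu$.
> 3. Draw a policy from $\nu$ and follow it until the next violation.
> 4. Update the counts. After every $3200J$ violations, erase all counts.

The first term of (4) rewards living long or refining the estimate of a transition already seen. Transitions not yet seen need different treatment. Their probabilities can lie at any scale, so searching for them by doubling visit counts need not stop after a bounded number of lives. The second term rewards their discovery directly. Lemma 10 shows that the weight $N$ suffices, whatever the scales are.

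### 4.1 Performance of MAXMIN-HARD

**Theorem 3** Let Assumption 1 hold. For every initial state and every $\delta\in(0,1)$, with probability at least $1-\delta$,

$$V_T\le C\left(J\log\frac2\delta+\frac T\tau\right)\qquad\text{for all }T\in\mathbb N.$$

In particular $\mathbb E V_\tau=O(J)$, where

$$J=\begin{cases}O\left(S^3A^2+S^2A\,L\log^3(SAL)\right),\quad L=\log(SAQ),&\text{in Case I},\\[2pt] O\left(S^2A\,L\log^3(SAL)\right),\quad L=\log(SA\tau),&\text{in Case II}.\end{cases}$$

### 4.2 Achievable Numbers of Violations

**Theorem 4** Let $S,A\ge C$.

(a) For every $Q\ge(SA)^C$ there is a monitor with at most $Q$ states such that every learning rule has, on some $\infty$-viable MDP,

$$\mathbb E V_\infty\ge c\left(S^3A^2+\frac{S^2A\log Q}{\log^2(SA\log Q)}\right).$$

(b) For every finite $\tau\ge(SA)^C$ there is a monitor such that every learning rule has, on some $\tau$-viable MDP,

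$$\mathbb E V_\tau\ge\frac{c\,S^2A\log\tau}{\log^2(SA\log\tau)}.$$

Thus, for $(SA)^C\le Q\le\exp(SA/\log^3(SA))$, the worst case over monitors and horizons is $\Theta(S^3A^2)$. Part (a) also shows that no bound in terms of $S$ and $A$ alone exists when both memory and horizon are unrestricted.

## 5. Hard Sample-Path Constraints on Costs

Let $c_i(s,a)$ be the known *net* cost in resource $i\in\{1,\dots,M\}$, that is, consumption minus supply.

### 5.1 Finite Buffers

Suppose the net costs are integers with $|c_i|\le B$. The *buffer monitor* has states $x\in\{0,\dots,B\}^M$ and a given vector $x_0$ of initial levels. It updates

$$x_i\leftarrow\min\{x_i-c_i(s,a),\,B\},$$

and declares a violation when a level becomes negative.

**Theorem 5**

(a) If $p$ is $\tau$-viable for the buffer monitor, with $\tau\le\infty$, then MAXMIN-HARD has $\mathbb EV_\tau=O(J)$, where $J=O(S^3A^2)+\tilde O(S^2AM\log(B+1))$.

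(b) Under the same assumption, a learner with initially full buffers of capacity $CBJ\log(2/\delta)$ has no violation at all in $\tau$ steps, with probability at least $1-\delta$.

(c) If $M,S,A\ge C$ and $B\ge(SA)^C$, there are net costs and initial levels such that every learning rule has, on some $\infty$-viable MDP,

$$\mathbb EV_\infty\ge c\left(S^3A^2+\frac{S^2A\log B}{\log^2(SA\log B)}\right).$$

We do not claim that the factor $M$ in (a) or the capacity in (b) is optimal.

### 5.2 Rewards and Cumulative Costs

Now let the net costs and a known reward $r$ be real-valued, with $|c_i|,|r|\le1$.

**Theorem 6** Let $b\ge1$, $\epsilon\in[0,1]$, $\tau<\infty$, $\delta\in(0,1/2]$ and $\rho\in[-1,1]$. Suppose that from every state some policy satisfies, with probability at least $1/2$,

$$\sum_{t\le\ell}\big(\rho-r(s_t,a_t)\big)\le b,\qquad\sum_{t\le\ell}\big(c_i(s_t,a_t)+\epsilon\big)\le b\qquad\text{for all }\ell\le\tau\text{ and all }i. \tag{5}$$

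Put $L=\log(SA\tau)$ and $J_\delta:=S^2AL\log^4(SAL/\delta)$. There is a rule, given $b,\epsilon,\tau,\delta$ but neither $p$ nor $\rho$, such that with probability at least $1-\delta$, for all $T$ and $i$,

$$\sum_{t\le T}\big(\rho-r(s_t,a_t)\big)\le Cb\left(J_\delta+\frac T\tau\right),\qquad\sum_{t\le T}c_i(s_t,a_t)\le Cb\left(J_\delta+\frac T\tau\right)-\epsilon T.$$

If $\epsilon>0$ and $\tau=\lceil Cb/\epsilon\rceil$, the cumulative costs never exceed the reserve $CbJ_\delta$. The ratio of this reserve to the informed agent's reserve $b$ is independent of $M$, and is logarithmic in $b/\epsilon$ up to iterated logarithms.

## Appendix A. Proof of Theorem 3

A *block* is the period between two erasures of the counts. We show that each life has expected score at least a constant, while the total score in a block is at most $J$ plus a term proportional to the elapsed time.

### Confidence Intervals

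**Lemma 7** With probability at least $1-\eta$, the true MDP is plausible throughout a given block.

**Proof** For each real $\lambda$, the process $\exp(\lambda k_j-(e^\lambda-1)n_vp_j)$ is a supermartingale as the counts grow. By Ville's inequality, except with probability $e^{-w}$,

$$\lambda k_j-(e^\lambda-1)n_vp_j\le w\qquad\text{at all times.} \tag{6}$$

For each $j$ we use $\lambda=-1$. We also use $\lambda=a+\sqrt a$ and $\lambda=-\sqrt a$, where $a=w/m$ and $m\le n_0$ is any power of two. The total failure probability is at most $K(3+2\log_2n_0)e^{-w}\le\eta$.

The choice $\lambda=-1$ gives (2). For (3), take $m\in(\bar k_j/2,\bar k_j]$ and put $y=n_vp_j/k_j$. Then (6) gives $\lambda-(e^\lambda-1)y\le a$. Using $e^x-1\le xe^x$ and $x/(1-e^{-x})\le1+x$, the other two choices of $\lambda$ yield

$$\frac{e^{-a-\sqrt a}}{1+\sqrt a}\le y\le(1+\sqrt a)^2.$$

Hence $|\log y|\le a+2\sqrt a$. Since $a\le2w/\bar k_j$, this implies (3). ∎

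### The Stopped Process

Fix the start of a life. Call a transition *common* if $k_j\ge k_0$, and *rare* if it is neither common nor new. A pair $v$ has at most $m_v$ rare transitions. For a plausible MDP $p$, let $u_p(v)$ be the total probability of the new transitions from $v$.

Consider a pair with $\kappa_v<1$. Then $n_v>\kappa m_v$, so common transitions account for at least half of its $n_v$ observations. For a common $j$, (3) gives

$$\left|\log\frac{n_vp_j}{k_j}\right|\le5\sqrt{\frac w{\bar k_j}}\le\frac1{2w}\le\frac14. \tag{7}$$

The common transitions from $v$ therefore have total probability at least $1/3$. Let $\tilde p$ be the law of a transition from $v$ conditioned on being common. Let $\varrho_v$ be the probability that it is rare, given that it is not new. By (7) and (2),

$$\tilde p_j\le\frac{4k_j}{n_v},\qquad\varrho_v\le\frac{12k_0m_v}{n_v}\le\kappa_v-\frac1\tau. \tag{8}$$

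Take a policy $\pi$, a kernel $g$ on the common transitions, and numbers $u(v)\in[0,1]$. The *stopped process* $\mathbb P^\pi_{g,u}$ is defined as follows. At each step $\pi$ selects a pair $v$, and then:

1. With probability $u(v)$, the process stops with label $v$.
2. Otherwise, with probability $\kappa_v$, it stops with label $0$.
3. Otherwise, it makes a transition drawn from $g$, and stops with label $\bot$ if this is a violation.

If it never stops, its label is $\infty$. The kernel $g$ is needed only at pairs with $\kappa_v<1$.

The process $\mathbb P^\pi_{\tilde p,u_p}$ can be embedded in a real life under $p$. Stop with label $v$ at a new transition from $v$, and with label $0$ at a rare transition. At a common transition, stop with label $0$ according to an independent coin of bias $(\kappa_v-\varrho_v)/(1-\varrho_v)$, or of bias $1$ if $\kappa_v=1$. These stops take precedence over a violation at the same step. By (8), every coin has bias at least $1/\tau$.

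**Lemma 8** For each $q\in\mathcal M$ there is $\pi_q\in\Pi$ with $\mathbb P^{\pi_q}_{\tilde q,u_q}(\text{label}\ne\bot)\ge0.3$.

**Proof** Use the policy of Definition 2 and the embedding. If $\tau=\infty$, the probability is at least $1/2$. If $\tau<\infty$, then conditionally on a real trajectory with no violation in $\tau$ steps, the process stops within those steps with probability at least $1-1/e$. This gives $(1-1/e)/2>0.3$.

In Case II, finite-horizon dynamic programming lets us take the policy of Definition 2 in $\Pi$. In Case I, the stopped process is a finite MDP whose state consists of the MDP state and the monitor state. In a finite MDP, the probability of reaching $\bot$ is minimized by a deterministic stationary policy. ∎

### Changing the Model

**Lemma 9** Let $p,q$ be plausible and $\pi\in\Pi$. For every $u$ and every set $F$ of labels,

$$\mathbb P^\pi_{\tilde p,u}(F)\ge e^{-2}\left(\mathbb P^\pi_{\tilde q,u}(F)-2e^{-w}\right).$$

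**Proof** For common $j$ let $\sigma_j:=\log(q_j/p_j)$, except that in Case I we put $\sigma_j:=0$ when $k_j\ge n_0$. By (7), $|\sigma_j|\le10\sqrt{w/\bar k_j}\le1/w$. Define an intermediate kernel by $g_j\propto\tilde q_je^{-\sigma_j}$.

The kernels $\tilde p,\tilde q,g$ have the same support. If $\tau=\infty$, let $Z$ be the set of joint states from which the process cannot stop. This set is the same for all three kernels, and label $\infty$ occurs almost surely exactly when $Z$ is entered. We regard entering $Z$ as stopping with label $\infty$. All three processes then stop almost surely.

*From $\tilde q$ to $g$.* Fix $v$ with $\kappa_v<1$, and write $\mathsf E$ for averages under $\tilde q$ at $v$. By (8),

$$\mathsf E\sigma^2\le\frac{400wm_v}{n_v}+\frac{100w}{n_0}1\{\text{Case II}\}\le\frac{\kappa_v}{8w^2}.$$

Using $e^x\le1+x+x^2$ for $|x|\le1$, we obtain

$$\sum_j\tilde q_j\left(\frac{\tilde q_j}{g_j}\right)^w=(\mathsf Ee^{-\sigma})^w\,\mathsf Ee^{w\sigma}\le e^{2w^2\mathsf E\sigma^2}\le1+\frac{\kappa_v}2.$$

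Let $\Lambda$ be the product of $\tilde q_j/g_j$ over the transitions made so far. Consider the process equal to $2\Lambda^w$ before stopping and to $\Lambda^w$ afterwards. It is a supermartingale under $\mathbb P^\pi_{\tilde q,u}$, because

$$\kappa_v+2(1-\kappa_v)(1+\kappa_v/2)\le2.$$

So the final value of $\Lambda$ exceeds $e$ with probability at most $2e^{-w}$. A change of measure gives

$$\mathbb P^\pi_{g,u}(F)\ge e^{-1}\left(\mathbb P^\pi_{\tilde q,u}(F)-2e^{-w}\right).$$

*From $g$ to $\tilde p$.* In Case II, $g=\tilde p$ and we are done. In Case I, $g$ is obtained by replacing $p_j$ with $q_j$ whenever $k_j\ge n_0$, and then normalizing. For these $j$, (7) gives

$$|\log(q_j/p_j)|\le10\sqrt{w/n_0}\le\frac1{4SQ}.$$

Hence $|\log(g_j/\tilde p_j)|\le1/(2SQ)$ for all common $j$. Since $\pi$ is stationary, both stopped processes are absorbing Markov chains with at most $SQ$ transient states. Lemma 12 gives $\mathbb P^\pi_{\tilde p,u}(F)\ge e^{-1}\mathbb P^\pi_{g,u}(F)$. ∎

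### Every Life Scores

**Lemma 10** If $\mathcal M$ is nonempty, the distribution chosen by the algorithm satisfies $\mathbb E_{\nu,p}\,\xi\ge1/200$ for all $p\in\mathcal M$.

**Proof** *Step 1: from labels to scores.* Let $\xi_1$ be the first term of (4), and use the embedding under a plausible $p$. Label $0$ occurs at step $t$ with conditional probability at most $\kappa_{v_t}$. Therefore

$$\mathbb P(\text{label }0)\le\mathbb P\Big(\sum_t\kappa_{v_t}>1\Big)+\mathbb E\sum_t\kappa_{v_t}1\Big\{\sum_{t'\le t}\kappa_{v_{t'}}\le1\Big\}\le2\,\mathbb E\xi_1.$$

Label $\infty$ implies $\xi_1=1$, and a pair label implies a new transition. Thus

$$\mathbb E_{\pi,p}\,\xi\ge\tfrac13\,\mathbb P^\pi_{\tilde p,u_p}(\{0,\infty\})+N\,\mathbb P^\pi_{\tilde p,u_p}(\text{label is a pair}).$$

*Step 2: changing the discovery rates.* For plausible $p,q$, let $F_{p,q}:=\{v:u_q(v)\le u_p(v)\}$. Couple $\mathbb P^\pi_{\tilde p,u_q}$ and $\mathbb P^\pi_{\tilde p,u_p}$ by giving them the same random choices. In particular, label $v$ occurs when a shared uniform variable falls below $u_q(v)$ or $u_p(v)$, respectively. The two processes agree until one of them stops.

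If the first ends with a label in $F_{p,q}$, the second ends with a pair label. If the first ends with $0$ or $\infty$, the second ends with the same label or with a pair label. Hence

$$\mathbb E_{\pi,p}\,\xi\ge\tfrac13\,\mathbb P^\pi_{\tilde p,u_q}(\{0,\infty\})+N\,\mathbb P^\pi_{\tilde p,u_q}(F_{p,q}).$$

Now let $q\in\mathcal M$. Under $\mathbb P^{\pi_q}_{\tilde q,u_q}$, let $\alpha_0(q)$ be the probability of $\{0,\infty\}$ and $\alpha_v(q)$ that of label $v$. By Lemma 9, for every plausible $p$,

$$\mathbb E_{\pi_q,p}\,\xi\ge e^{-2}\Big(\tfrac13\alpha_0(q)+N\sum_v\alpha_v(q)\,1\{u_q(v)\le u_p(v)\}-3Ne^{-w}\Big). \tag{9}$$

*Step 3: symmetry.* Draw $p$ and $q$ independently from a finitely supported distribution on $\mathcal M$, and let $\bar\alpha_0,\bar\alpha_v$ be the means of $\alpha_0,\alpha_v$. Since $\alpha_v(p)\le1$,

$$\mathbb E\big[\alpha_v(q)1\{u_q(v)\le u_p(v)\}\big]\ge\mathbb E\big[\alpha_v(q)\alpha_v(p)1\{u_q(v)\le u_p(v)\}\big]\ge\tfrac12\bar\alpha_v^2.$$

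The last inequality follows by exchanging $p$ and $q$. It uses only the order of the discovery rates, which is why their magnitudes do not enter the bound.

Put $x=\sum_v\bar\alpha_v$. By Cauchy–Schwarz, $N\sum_v\bar\alpha_v^2\ge x^2$. By Lemma 8, $\bar\alpha_0+x\ge0.3$, which implies $\bar\alpha_0/3+x^2/2\ge0.045$. Also $3Ne^{-w}\le0.005$. The average of (9) is therefore at least $0.04e^{-2}>1/200$.

By the minimax theorem, each finite subset of $\mathcal M$ admits a distribution on $\Pi$ with expected score at least $1/200$ on all its members. The distributions on $\Pi$ form a compact set, and each of these conditions is closed. So one distribution satisfies them all. ∎

### The Total Score Is Bounded

**Lemma 11** Suppose the first $n$ lives of a block are completed within $t$ steps, and $p$ is plausible at the start of each. Then their scores sum to at most $J+2t/\tau$.

**Proof** At most $K$ lives contain a new transition. The second term of (4) thus contributes at most $NK$ in Case I, and nothing in Case II. Lives that visit a pair with $n_v=0$ contribute at most $N$ through the first term.

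For the other lives, let $\Delta_v$ be the number of visits to $v$. We use, for $y\ge1$,

$$\min\{1,y\Delta_v/n_v\}\le2y\log\big(1+\min\{1,\Delta_v/n_v\}\big). \tag{10}$$

In Case I, a life of length $\ell$ has

$$\xi_1\le\frac\ell\tau+\sum_{j=(v,s'):\,1\le k_j<n_0}\min\{1,\kappa\Delta_v/n_v\}.$$

While $1\le k_j<n_0$, inequalities (2) and (3) give $e^{-5w}\le n_vp_j\le4n_0$. The logarithms in (10) telescope over this range, with at most $\log2$ from the last such life. So each $j$ contributes at most $2\kappa(5w+\log(8n_0))$.

In Case II, pairs with $n_v\ge\kappa S\tau$ have $\kappa_v\le2/\tau$. Apart from a total of $2t/\tau$, each pair contributes at most $2\kappa S\log(2\kappa S\tau)$, by (10) with $y=\kappa S$.

In both cases the claim follows from (1). ∎

### Completing the Proof

In a given block, count the lives that start within its first $J\tau$ steps, stopping the count if $p$ is implausible at the start of a life. Let $W$ be the result. Whether a life is counted is known when it starts, and by Lemma 10 each counted life has conditional expected score at least $1/200$.

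Apply Lemma 11 to all counted lives but the last. The counted scores sum to at most $3J+N+1\le4J$. Hence $\mathbb EW\le800J$ and $\mathbb P(W\ge3200J)\le1/4$. Together with Lemma 7, this shows that, conditionally on the past, each block lasts at least $J\tau$ steps with probability at least $1/2$. For $\tau=\infty$ this means that the block never ends.

Let $Y_i$ indicate this event for block $i$. Then $\prod_{i\le n}\frac43\,2^{-Y_i}$ is a supermartingale. With probability at least $1-\delta$, for all $n$,

$$n\log\tfrac43\le\log\tfrac1\delta+\log2\cdot\sum_{i\le n}Y_i.$$

If $n$ blocks are completed by time $T$, then $\sum_{i\le n}Y_i\le T/(J\tau)$ and $V_T\le3200J(n+1)$. This proves the tail bound, and integrating it gives the bound in expectation. The stated orders of $J$ follow from $w+\log n_0=O(L)$. ∎

## Appendix B. Proof of Theorem 4

Both constructions use the states $\mathbb Z_S$. Actions $0$ and $1$ move deterministically from $s$ to $s+1$. They let the agent reach any state and spell out a binary message. The other $N':=S(A-2)$ pairs are *probes*.

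The monitor administers a fixed sequence of tests. In each test the agent spells a message of fixed length, and the monitor then dictates a sequence of probes and the moves between them. An invalid message, a departure from the dictated actions, or a failed test is a violation. After the last test is passed, no further violation is declared, and we stop the analysis there.

For use in Appendix C, we allow the learner to end a life by a violation at any moment, and to make up to two probes outside the tests in each life. We draw the MDP at random, so it suffices to bound the average number of violations.

### The Term $S^3A^2$

There are $K':=N'(S-1)$ probe transitions that lead to a nonzero state. Rank them uniformly at random as $j_1,\dots,j_{K'}$. Put $R:=40K^3$ and $p_{j_l}:=R^{-2l}$. With the remaining probability, a probe leads to state $0$. Let

$$m:=\lfloor K'/2\rfloor,\qquad n:=\lfloor N'/4\rfloor-1.$$

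There are $m$ tests. In test $l$ the agent names a transition $j$. Let $j'$ be the transition named in the preceding test. Each round probes the pair of $j'$ and then the pair of $j$. Let $X$ count the occurrences of $j'$ in the first probes, until $j$ occurs in a second probe. For $l=1$, let $X$ count the rounds instead. The test is passed if $R<X\le R^3$, and it is failed as soon as $X$ exceeds $R^3$.

The monitor stores $l$, two names, $X$ and its position in the round. It therefore has at most $(SA)^C$ states.

**Viability.** Suppose $j'=j_{l-1}$ and $j=j_l$. The expected number of rounds until $j'$ has occurred $R+1$ times is $(R+1)R^{2l-2}$, so $\mathbb P(X\le R)\le2/R$. Without the cutoff $\mathbb EX=R^2$, so $\mathbb P(X>R^3)\le1/R$. An informed agent thus fails with probability at most $3m/R<1/2$.

**An idealized process.** Modify the process in three ways:

- In test $l$, outcomes of rank greater than $l$ are replaced by state $0$.
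- Probes outside the tests lead to state $0$.
- A test with a wrong name is never passed.

As long as the two processes agree, $j'=j_{l-1}$ in test $l$, so the test has at most $2R^{2l+1}$ rounds in expectation. It therefore meets an outcome of rank greater than $l$ with probability at most $8/R$. A name of rank greater than $l$ cannot pass without such an outcome. A name of rank less than $l$ has $\mathbb EX\le1$, and passes with probability at most $1/R$.

Including the outside probes, the processes separate in a given life with probability at most $10m/R$. They separate during the first $mn$ lives with probability at most $1/4$.

**Violations in the idealized process.** Fix $l$ and $j_1,\dots,j_{l-1}$. Consider a null process in which outcomes of rank $l$ are also replaced by state $0$. It never passes test $l$, and it is independent of $j_l$. It agrees with the idealized process until an attempt at test $l$ probes the pair of $j_l$.

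The first $n$ attempts at test $l$ in the null process probe at most $n+1$ pairs. Since $j_l$ is uniform over at least $K'/2$ transitions, it belongs to one of these pairs with probability at most

$$\frac{(n+1)(S-1)}{K'/2}\le\frac12.$$

Otherwise, the idealized process either fails test $l$ at least $n$ times or never passes it. In the latter case it has infinitely many violations, since every test ends almost surely.

Summing over $l$ gives $\mathbb E\min(V_\infty,mn)\ge mn/2$ for the idealized process. For the real process, therefore,

$$\mathbb EV_\infty\ge mn/4\ge cS^3A^2. \tag{11}$$

### The Logarithmic Term

Let $L\ge C\log(SA)$, and now set

$$R:=\lceil KL\rceil,\quad h:=\lfloor S/2\rfloor,\quad z:=\lceil512\log R\rceil,\quad m:=\Big\lfloor\frac L{20\log R}\Big\rfloor\ge1,\quad n:=1+\Big\lfloor\frac h{64z}\Big\rfloor.$$

Put $D:=N'mn$. Then $cKL/\log^2R\le D\le R$.

For each probe $v$ and each level $l\le m$, draw $\sigma^{v,l}$ uniformly from $\{\pm1\}^h$. Let $\theta^v:=\sum_lR^{-l}\sigma^{v,l}$. Label $2h$ of the states by $(i,y)$, with $i\le h$ and $y=\pm1$. Probe $v$ leads to $(i,y)$ with probability $(1+y\theta^v_i)/(2h)$.

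The tests are indexed by $(v,l)$ and ordered by increasing $l$. In test $(v,l)$ the agent spells $\sigma\in\{\pm1\}^h$, and $v$ is probed $zR^{2l}$ times. Let $Y$ be $R^l$ times the average of $\sigma_iy$ over the outcomes. The test is passed if $Y$ lies within $1/4$ of the set $1+(R/h)\mathbb Z$.

The monitor stores $\sigma$, the index of the test and two counters, so it has at most $2^hR^{4m+4}\le2^he^{L/2}$ states. Each life ends or passes the last test within $R^{2m+3}$ steps. Hence $D$ lives take at most $e^L$ steps.

**Viability.** Let $\gamma:=\langle\sigma,\sigma^{v,l}\rangle/h$. The levels below $l$ contribute a multiple of $R/h$ to $\mathbb EY$. Level $l$ contributes $\gamma$, and the higher levels contribute at most $2/R$ in absolute value.

Call a test *typical* if $|Y-\mathbb EY|\le1/8$. By Hoeffding's inequality, a test is atypical with probability at most $2e^{-z/128}\le R^{-3}$. A typical test is passed if $\gamma=1$. It is failed if $\gamma<1/2$, because $R/h\ge4$. In particular, every MDP in the family is $\infty$-viable.

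**Violations.** Fix $(v,l)$ and all the other sign vectors. Stop the process at the first of three times: when test $(v,l)$ is passed, when the $n$-th message for it has been spelled, or at the $D$-th violation. Let $E$ be the event that some message for this test, spelled by then, has $\gamma\ge1/2$.

Before the stop, no test of a higher level is run. So $v$ is probed at most $(n-1)zR^{2l}+2DzR^{2l-2}$ times. Compare with the model in which the term $R^{-l}\sigma^{v,l}$ is deleted from $\theta^v$. Each probe of $v$ contributes at most $2R^{-2l}$ to the relative entropy. The joint laws of $\sigma^{v,l}$ and the stopped history therefore have relative entropy at most

$$2z(n-1)+\frac{4Dz}{R^2}\le2z(n-1)+\frac1{32}.$$

In the comparison model, the messages are independent of $\sigma^{v,l}$.

- If $n=1$, then $E$ has probability at most $1/2$ there. Pinsker's inequality gives $\mathbb P(E)\le5/8$.
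- If $n\ge2$, then $h\ge64z$, and $E$ has probability at most $ne^{-h/8}\le e^{-7h/64}$ there. Data processing gives $\mathbb P(E)\le(h/32+1)/(7h/64)\le2/3$.

Suppose $E$ does not occur and all tests in the first $D$ lives are typical. Then either there are $D$ violations, or test $(v,l)$ is failed at least $n$ times. The first $D$ lives contain at most $R^2$ tests, so all are typical with probability at least $1-1/R$. Summing over $(v,l)$, the expected number of violations within $e^L$ steps is at least

$$\frac D3-\frac DR\ge\frac{cKL}{\log^2(KL)}. \tag{12}$$

### Completing the Proof

Part (b) is (12) with $L=\log\tau$. For part (a), if $\log Q\le S$, then (11) dominates both terms. Otherwise take $L=\log Q$, so that $2^he^{L/2}\le Q$, and use whichever of (11) and (12) is larger. ∎

## Appendix C. Proof of Theorem 5

**Part (a)** is Theorem 3 with $Q=(B+1)^M$.

**Part (b).** Run MAXMIN-HARD on a simulated buffer monitor of capacity $B$. Any time interval contained in one simulated life has net cost at most $2B$ in each resource. This consists of at most $B$ before the violating step and at most $B$ in that step. So every interval in the first $\tau$ steps has net cost at most $2B(V_\tau+1)$.

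An initially full buffer runs out only if some interval has net cost above its capacity. The claim now follows from the tail bound of Theorem 3.

**Part (c).** Each monitor of Appendix B stores a bounded number of integers, with $\sigma$ stored as one integer. It updates them by arithmetic, comparisons and bit extraction. Its update is therefore computed by a fixed deterministic program whose instructions are "increment" and "decrement, or jump if zero" (Minsky, 1967). The parameters are held in the initial register values. All register values are polynomial in the bound $Q$ of Theorem 4(a), so we take $Q=\lfloor B^c\rfloor$ to keep them below $B$.

Represent a register with value $y$ by two buffers at levels $y$ and $B-y$. Represent each program line by a buffer, at level $1$ if control is at that line and $0$ otherwise. Insert dummy lines so that no instruction returns directly to its own line.

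For each elementary move of the program, add an action that leaves the MDP state unchanged. Its net cost takes one unit from the current line, gives one unit to the next line, and changes the register buffers as required. The "zero" branch uses two moves, which remove $B$ units from the complementary buffer and then return them.

Each original action is a move out of a distinguished "ready" line. It adds the code of $(s,a)$ to an empty input register. The next move reads the new state $s'$ into a second register, which is possible because its cost may depend on the current state. The program then computes the update, clears the input registers and returns to "ready". If the update is $\bot$, it instead goes to a line with no moves. The initial levels encode the initial monitor state and the line "ready".

This uses a constant number of buffers and of additional actions, and we apply Appendix B to the remaining actions. Any action that is not the correct move makes some buffer negative. So the informed agent can run the simulation without additional violations. The learner gains only the options of ending a life early and of making one more probe at its end, and Appendix B allows both. Theorem 4(a) gives the claim. Any further resources are given zero cost. ∎

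## Appendix D. Proof of Theorem 6

For each $\rho'\in\tau^{-1}\mathbb Z\cap[-1,1]$, define a simulated monitor. It declares a violation when one of the sums in (5), taken over the current life and with $\rho'$ in place of $\rho$, exceeds $b$.

Use the parameters of Case II with $\eta=\delta/2$, and never erase the counts. At the start of each life, choose the largest $\rho'$ for which some plausible $q$ is $\tau$-viable, and follow $\pi_q$ under that monitor. If there is no such $\rho'$, act arbitrarily.

By Lemma 7, with probability at least $1-\delta/2$ the true MDP is always plausible. While it is plausible, (5) implies that the chosen $\rho'$ is at least $\rho-1/\tau$.

In Case II there are no new transitions, so $\alpha_0(q)\ge0.3$. Inequality (9) does not require $p$ to be viable, and it gives $\mathbb E_{\pi_q,p}\,\xi\ge1/200$. Since $\xi\in[0,1]$, this implies $\mathbb Ee^{-\xi}\le e^{-1/400}$.

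Apply Ville's inequality to the product of the factors $e^{1/400-\xi}$ over successive lives, stopped if $p$ becomes implausible. Combined with Lemma 11, it shows that with probability at least $1-\delta$, for all $T$, the number of lives completed by time $T$ is at most

$$400\big(J+2T/\tau+\log(2/\delta)\big).$$

Each life, completed or not, adds at most $b+2$ to each monitored sum. Replacing the chosen values $\rho'$ by $\rho$ adds at most $T/\tau$. Since $J+\log(2/\delta)=O(J_\delta)$, both bounds follow. ∎

## Appendix E. A Property of Markov Chains

**Lemma 12** Consider two Markov chains on the same finite set, with the same absorbing states and with $n$ other states, all transient. Suppose corresponding transition probabilities are within a factor $e^{\pm\varepsilon}$ of each other. Then, from any initial state, the probabilities of absorption in any given set are within a factor $e^{\pm2n\varepsilon}$.

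**Proof** By the spanning-forest formula (Freidlin and Wentzell, 2012, Chapter 6, Lemma 3.3), an absorption probability from a transient state is a ratio of two sums. Each term of each sum is a product of $n$ transition probabilities, one out of each transient state. Each sum therefore changes by a factor within $e^{\pm n\varepsilon}$. ∎

## References

A. Castellano, H. Min, J. Bazerque, and E. Mallada. Reinforcement learning with almost sure constraints. *L4DC*, 2022.

L. Chen, R. Jain, and H. Luo. Learning infinite-horizon average-reward Markov decision process with constraints. *ICML*, 2022.

D. J. Foster, S. M. Kakade, J. Qian, and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

M. I. Freidlin and A. D. Wentzell. *Random Perturbations of Dynamical Systems*. Springer, 3rd edition, 2012.

R. Kumar and R. Kleinberg. Non-monotonic resource utilization in the bandits with knapsacks problem. *NeurIPS*, 2022.

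Y. Li, R. Wang, and L. F. Yang. Settling the horizon-dependence of sample complexity in reinforcement learning. *FOCS*, 2021.

R. J. Lipton. The reachability problem requires exponential space. Technical report, Yale University, 1976.

J. McMahan and X. Zhu. Anytime-constrained reinforcement learning. *AISTATS*, 2024.

M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

C. Riou, J. Honda, and M. Sugiyama. The survival bandit problem. arXiv:2206.03019, 2022.

D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. *Journal of Machine Learning Research*, 17, 2016.

R. Singh, A. Gupta, and N. B. Shroff. Learning in Markov decision processes under constraints. arXiv preprint, 2020.

C. Yang, M. Littman, and M. Carbin. On the (in)tractability of reinforcement learning for LTL objectives. *IJCAI*, 2022.

K. Yu, S. Bae, and D. Lee. Learning infinite-horizon average-reward CMDPs via state augmentation. arXiv:2609.39093, 2026.

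Z. Zhang, X. Ji, and S. S. Du. Horizon-free reinforcement learning in polynomial time: the power of stationary policies. *COLT*, 2022.

D. Zhou and Q. Gu. Computationally efficient horizon-free reinforcement learning for linear mixture MDPs. *NeurIPS*, 2022.
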